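\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\MTP}{MTP$_2$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Learning Gaussian Graphical Models under Total Positivity:\\
Limits of Edge Deletion by Conditional Independence Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

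\begin{abstract}
We study graph estimators that delete an edge as soon as one conditional independence test accepts. Examples are the PC algorithm and the tuning-free algorithm of Wang, Roy and Uhler for totally positive (\MTP) Gaussian models. Consider such models with $p$ nodes, maximum degree $4\le d=p^{o(1)}$ and edge partial correlations at least $\kappa$, and $N\gg d^2\log p$ observations. When all conditioning sets of size at most $d$ are tried, we find the sharp threshold in $\kappa$ for keeping every true edge, optimized over all tests of a given level. At level $1/2$ it is $(1+\sqrt{d+1})\sqrt{\log p/(2N)}$. The lower bound extends to the two algorithms above, with $d-2$ in place of $d$, if their tests detect partial correlations of order $d^{-1/2}$. As a result, when $d\to\infty$ and $d\kappa^2\to0$, the best of these procedures need $(\frac12+o(1))\,d\log p/\kappa^2$ observations for exact recovery. This exceeds the minimax sample size by a factor of order $d$. Sign tests on random batches come arbitrarily close to the limit, with no eigenvalue assumptions and no knowledge of $d$ or $\kappa$.
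\end{abstract}

\section{Introduction}

A standard way to learn a graphical model is to begin with the complete graph and to look, for each pair of nodes, for a conditioning set that makes the pair appear independent. One such set suffices to delete the edge. A known weakness of this rule is that a true edge can be cancelled by other paths, so that it has a tiny partial correlation given some set \citep{URBY13}.

Total positivity removes this weakness. In a Gaussian distribution that is multivariate totally positive of order two (\MTP), an edge with partial correlation $\kappa$ given all other variables has partial correlation at least $\kappa$ given \emph{every} set. \citet{WRU20} used this to design an algorithm that needs no tuning. It computes many empirical partial correlations, each on a random batch of the $N$ observations, and deletes an edge at the first negative value. They proved consistency on $p$ nodes when $\kappa\gtrsim\sqrt{\log p/N^{3/4}}$. Their theorem assumes a bounded maximum degree $d$, bounds on the eigenvalues of small covariance submatrices, and $p\ge N^{1/8}+d+2$. Its error bound is informative only for $\log p=O(N^{1/9})$.

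Unrestricted estimators need only $N\asymp\log p/\kappa^2$ observations under \MTP, whatever the degree \citep{KKMM20}. We ask whether a better test can bring edge deletion to this rate. There is reason to hope so: no cancellation is possible, and on polyforests an optimal test does yield an optimal deletion algorithm \citep{GWA25}. The answer is nevertheless negative. We construct a model in which, below an explicit sample size, the data typically contain a set of variables that imitates a separator of a true edge too well for any valid test to object.

We make three contributions, all for $4\le d=p^{o(1)}$ and $N\gg d^2\log p$:
\begin{enumerate}
\item[1)] for the search over all conditioning sets of size at most $d$, we determine the smallest $\kappa$, with its exact constant, at which tests of a given level can keep all true edges;
\item[2)] we prove the same lower bound, with $d-2$ in place of $d$, for the adaptive searches of the PC algorithm and of \citet{WRU20}, under a weak power condition on the tests;
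\item[3)] we show that changing only the size and number of the batches makes the algorithm of \citet{WRU20} consistent at $\kappa\asymp\sqrt{d\log p/N}$, without their eigenvalue condition or their lower bound on $p$ in terms of $N$. For large $d$ the constant can be brought arbitrarily close to the lower bound.
\end{enumerate}

\section{Preliminaries and Related Work}

\paragraph{\MTP\ Gaussian graphical models:}
Let $X\sim\mathcal N(0,\Sigma)$ on $\R^p$ with $\Theta=\Sigma^{-1}$. The graph $G$ has an edge $ij$ when $\Theta_{ij}\neq0$. The distribution is \MTP\ exactly when $\Theta_{ij}\le0$ for all $i\ne j$. In that case its marginals are \MTP\ and all principal submatrices of $\Theta$ have entrywise nonnegative inverses \citep{KR83}. We write $\rho_{ij\mid S}$ for a partial correlation, $\hat\rho_{ij\mid S}$ for its empirical version (the mean is known to be zero), and $\rho^*_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ for the partial correlation given all other variables. Let $\cM(p,d,\kappa)$ be the class of \MTP\ models with maximum degree at most $d$ and $\rho^*_{ij}\ge\kappa$ on every edge. The data are $N$ independent copies of $X$.

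\paragraph{Conditional independence tests:}
A \emph{test} of the triple $(i,j\mid S)$ either accepts or rejects. It is a function of the data columns $S\cup\{i,j\}$ and of auxiliary randomness independent of the data. It has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ under every centered \MTP\ Gaussian law of these variables with $\rho_{ij\mid S}=0$. A test may depend on the triple and on $N,p,d,\kappa$. It may split or resample the observations in any way, and it need not be valid outside \MTP. The sign test of \citet{WRU20} has level $1/2$.

\paragraph{Sample complexity of structure learning:}
\citet{WWR10} proved a lower bound of order $\log p/\kappa^2$ for all estimators, and \citet{MVL20} an upper bound of order $d\log p/\kappa^2$ for general Gaussian models. Under \MTP, \citet{KKMM20} showed that $\log p/\kappa^2$ is the minimax order, with constants independent of $d$. Their optimal estimator uses best subset regression. A lower bound that grows with $d$ must therefore use the form of the algorithm.

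\paragraph{Guarantees and limits for edge deletion:}
High-dimensional consistency was proved for the PC algorithm \citep{SGS00} by \citet{KB07}, and for exhaustive search over small conditioning sets by \citet{ATHW12}. Variants of PC with conditioning sets of size at most one attain the minimax rate on polytrees and polyforests \citep{WGTAB24,GWA25}. The negative results that we know concern the restrictiveness of strong faithfulness \citep{URBY13}, or the number and size of queries to an exact oracle \citep{KFP24,FZU26}. We know of no earlier sample size lower bound that separates edge deletion with arbitrary tests from the minimax rate.

\paragraph{Sources of the techniques:}
The best of many $d$-subsets is known to produce spurious correlations of order $\sqrt{d\log p/N}$ in regression \citep{FSZ18}. To turn this effect into a statement about all tests, we use the truncated second moment method of sparse detection theory; see for example \citet{BI13}. \citet{KKMM20} use the view of an \MTP\ model as an electrical network, which also guides our construction. Calibration by subsample estimates goes back to \citet{Har69}. Our Lemma~\ref{lem:pop} refines Lemma~D.1 of \citet{WRU20}.

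\section{Lower Bounds and Consistency Guarantees}

Algorithm~\ref{alg} describes the procedures that we study. We state the results first and then reduce them to lemmas, which are proved in the appendices.

\begin{algorithm}[ht]
\caption{Edge deletion with an arbitrary test}\label{alg}
\textbf{Input:} Data, a test for each triple, and a search rule.\\
\textbf{Output:} A graph $\hat G$.
\begin{algorithmic}[1]
\STATE Let $\hat G$ be complete.
\FOR{$\ell=0,1,2,\dots$, as long as the rule offers some conditioning set}
\FOR{each ordered pair $(i,j)$ that is still adjacent in $\hat G$}
\STATE test $(i,j\mid S)$ for the sets $S$ offered in round $\ell$; at the first acceptance, delete $ij$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We consider three search rules. Write $\adj_i(\hat G)$ for the current neighbors of $i$.
\begin{itemize}
\item \emph{Exhaustive search} offers all $S\subseteq[p]\setminus\{i,j\}$ with $|S|=\ell$, for $\ell\le d$.
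\item \emph{PC search} offers all $S\subseteq\adj_i(\hat G)\setminus\{j\}$ with $|S|=\ell$.
\item \emph{WRU search}, the rule of \citet{WRU20}, offers all $S\cup\{k\}$ with $S$ as in PC search and $k\notin S\cup\{i,j\}$.
\end{itemize}
The last two rules do not use $d$. A triple may be called several times with fresh randomness. We regard all randomness as drawn in advance, and when we single out the outcome of a triple we mean that of its first call.

\begin{condition}\label{cd:scale}
As $p\to\infty$, we have $d\ge4$, $\log d=o(\log p)$ and $d^2\log p=o(N)$.
\end{condition}

For fixed $d\ge4$ this only asks that $N/\log p\to\infty$. The next condition is needed only in the lower bound for the two adaptive searches.

\begin{condition}\label{cd:power}
For every fixed $b>0$, the tests accept with probability $o(p^{-d})$, uniformly over triples with $|S|\le d$ and \MTP\ laws with $\rho_{ij\mid S}\ge b/\sqrt d$.
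\end{condition}

An empirical partial correlation from $M$ observations satisfies the standard bound $\Pr(|\hat\rho-\rho|>x)\le Ce^{-(M-|S|)x^2/C}$. Under Condition~\ref{cd:scale}, Condition~\ref{cd:power} therefore holds for tests that threshold $\hat\rho_{ij\mid S}$ at $o(d^{-1/2})$. It also holds for sign tests on $p^{O(1)}$ batches of size $M\gg d^2\log p$.

The thresholds are expressed through
\[
\eta=\sqrt{\frac{2\log p}{N}},\qquad
\Lambda(a,s)=\max_{0\le c\le1}\;c\Big(\sqrt a+c+\sqrt{s(1-c^2)}\Big).
\]
Substituting $c=\cos\phi$ gives $\Lambda(0,s)=(1+\sqrt{s+1})/2$. Also $\Lambda(0,s)\le\Lambda(a,s)\le\Lambda(0,s)+\sqrt a$.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume Condition~\ref{cd:scale}, and fix $a\ge0$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\kappa\le(1-\epsilon)\Lambda(a,d)\eta$. There is a sequence of models in $\cM(p,d,\kappa)$ on which exhaustive search, with any tests of level $\alpha\le p^{-a}$, satisfies
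\[
\Pr(G\subseteq\hat G)\le\alpha+o(1).
\]
\item[(b)] Let $\kappa\le(1-\epsilon)\Lambda(a,d-2)\eta$. The same holds for PC search and WRU search, with any tests of level $\alpha\le p^{-a}$ that satisfy Condition~\ref{cd:power}.
\end{enumerate}
\end{theorem}

For the converse we use either of two tests.
\begin{itemize}
\item The \emph{threshold test} accepts when $\hat\rho_{ij\mid S}\le\sqrt{2a\log p/(N-|S|)}$.
\item The \emph{batch sign test}, for a constant $\delta\in(0,1/2]$, draws $J=\lceil p^{a/\delta}\rceil$ independent uniform subsets of $M=\lceil(1-\delta)N\rceil$ observations. It accepts when the empirical partial correlation is negative on at least one of them.
\end{itemize}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume Condition~\ref{cd:scale}, fix $a\ge0$ and $\epsilon>0$, and let $\kappa\ge(1+\epsilon)\Lambda(a,d)\eta$. Use the threshold test, or the batch sign test with $4\sqrt\delta<\epsilon$. For large $p$ and $|S|\le d$, these tests have level $\min(1/2,p^{-a})$. Uniformly over $\cM(p,d,\kappa)$:
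\begin{enumerate}
\item[(a)] exhaustive search satisfies $\Pr(G\subseteq\hat G)\to1$;
\item[(b)] if $a>2$, all three searches satisfy $\Pr(\hat G=G)\to1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sample size for exact recovery]\label{cor}
Let $p,d\to\infty$ with $\log d=o(\log p)$ and $d\kappa^2\to0$. Put $N^*=d\log p/(2\kappa^2)$ and fix $\epsilon\in(0,1)$. If $N\ge(1+\epsilon)N^*$, all three searches are uniformly consistent on $\cM(p,d,\kappa)$ with the threshold test at $a=3$. If $N\le(1-\epsilon)N^*$, exhaustive search is not uniformly consistent for any tests of level bounded away from one. Neither is PC or WRU search, if the tests also satisfy Condition~\ref{cd:power}.
\end{corollary}

\begin{proof}
Condition~\ref{cd:scale} holds whenever $N\gtrsim N^*$, and $2\Lambda(a,d)^2\sim2\Lambda(a,d-2)^2\sim d/2$ for fixed $a$. The first claim follows from Theorem~\ref{thm:upper}. Since a test may ignore observations, it suffices to prove the others at $N=\lfloor(1-\epsilon)N^*\rfloor$, where Theorem~\ref{thm:lower} applies with $a=0$.
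\end{proof}

\begin{remark}
For $\kappa=p^{-o(1)}$ the corollary allows $d=\kappa^{-2+o(1)}$. Edge deletion then needs $\kappa^{-4+o(1)}\log p$ observations, while $O(\kappa^{-2}\log p)$ suffice for the estimator of \citet{KKMM20}.
\end{remark}

\begin{remark}
WRU search with the batch sign test needs no tuning in the sense of \citet{WRU20}. Every fixed $a>2$ and $\delta\le1/2$ gives consistency for $\kappa\ge C_{a}\sqrt{d\log p/N}$, and neither $d$ nor $\kappa$ is an input. Their eigenvalue condition would not avoid Theorem~\ref{thm:lower}, because for fixed $d$ our hard models satisfy it.
\end{remark}

\paragraph{Proof of Theorem~\ref{thm:lower}:}
We first describe the idea. Suppose $X_i$ is a common factor plus unit noise, and $i$ has a weak edge to a leaf $i'$, with $X_{i'}=\theta X_i+\zeta_i$. Suppose also that there are many \emph{decoys}, each equal to the common factor plus its own noise. By chance, some decoys have noise whose sample correlation with $\zeta_i$ is nearly $\eta$. Regressing $X_i$ on $s$ of them carries their noise into the residual, which lowers $\hat\rho_{ii'\mid S}$ by order $\sqrt s\,\eta$. A common factor would normally be a node of huge degree with very weak edges. We produce it instead with expander graphs. We use $d-1$ of them, so that small sets cannot separate $i$ from the decoys.

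Fix $a\ge0$ and $\beta\in(0,1/2)$, and let $s$ be an integer with $d/4\le s\le d$. Let $c$ attain $\Lambda(a,s)$, and put
\[
\sigma^2=\frac{s(1-c^2)}{c^2},\qquad \theta=(1-\beta)^4\Lambda(a,s)\eta,\qquad B=\frac5\beta,\qquad D=d-1.
\]
Set $\chi=1$ if $\Lambda(a,s)\le1/\beta$, and $\chi=0$ otherwise. Let $n$ be the largest even integer at most $p/(2d)$, and let $m=\lfloor n/(d+1)\rfloor=p^{1-o(1)}$. For large $p$ there is a $3$-regular graph on a set $T$ of $n$ nodes whose Laplacian $L$ has second smallest eigenvalue at least $1/10$ \citep{Fri08}.

The elements of $T$ are the \emph{terminals} of our model. Choose disjoint $T_0,T_1,\dots,T_s\subseteq T$, all of size $m$, except that $|T_0|=1$ when $\chi=0$. The nodes of $T_0$ are \emph{targets} and have $\sigma_t=1$. All other terminals are decoys and have $\sigma_t=\sigma$. Add $D$ \emph{layers}, each containing one \emph{core} node and one \emph{relay} node for every $t\in T$. Let $V$ be the set of all these nodes. For $f\in\R^V$, let $f_k,f_k'\in\R^T$ be its values on the core and relay nodes of layer $k$. Define the symmetric matrix $\Omega$ by
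\begin{align*}
f^\top\Omega f&=\cE(f)=\frac1D\sum_{k=1}^D\cE_k(f),\\
\cE_k(f)&=10B\,f_k^\top Lf_k+\frac{\|f_k\|^2}{Bn}
+\sum_{t\in T}\frac{(f(t)-f_k'(t))^2+B(f_k'(t)-f_k(t))^2}{\sigma_t^2}.
\end{align*}
Let $X_V\sim\mathcal N(0,\Omega^{-1})$. For each target $i$ add a leaf $i'$ with $X_{i'}=\theta X_i+\zeta_i$, where the $\zeta_i$ are independent standard normal variables. This uses at most $2dn\le p$ nodes. The remaining nodes are isolated and standard normal. Call this model $P$. The next three lemmas assume Condition~\ref{cd:scale}.

\begin{lemma}\label{lem:model}
For large $p$, the model $P$ lies in $\cM(p,d,\theta/\sqrt{1+\theta^2})$. The terminals have covariance
\begin{equation}\label{eq:cov}
\Sigma_T=B\one\one^\top+(1+1/B)\diag(\sigma_t^2)+R,\qquad 0\preceq R\preceq I/B.
\end{equation}
For fixed $d$, the eigenvalues of $\Sigma_S$ with $|S|\le d+4$ are bounded away from $0$ and $\infty$.
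\end{lemma}

A \emph{candidate} is a triple $(i,i'\mid S)$ in which $i\in T_0$ and $S$ consists of one node from each of $T_1,\dots,T_s$.

\begin{lemma}[Spurious separators]\label{lem:spurious}
For any tests of level $\alpha\le p^{-a}$, the probability under $P$ that all candidates are rejected is at most $\alpha+o(1)$.
\end{lemma}

This is the main step. For each candidate we modify $P$ so that the columns seen by its test follow an \MTP\ null law, or one too close to a null law for a test of level $p^{-a}$. We then show that making this modification at a random candidate changes the law of the whole sample by $o(1)$ in total variation.

\begin{lemma}[Decoys stay dependent on targets]\label{lem:survive}
Let $s=\lceil(1-\beta)(d-2)\rceil$. There is $b>0$, depending only on $a$ and $\beta$, such that for large $p$ we have $\rho_{iv\mid S}\ge b/\sqrt d$ under $P$ for every target $i$, decoy $v$ and $S\subseteq[p]\setminus\{i,v\}$ with $|S|\le s$.
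\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\beta=\epsilon/5$, so that $(1-\beta)^5\ge1-\epsilon$. For (a), take $s=d$. Lemma~\ref{lem:model} gives $P\in\cM(p,d,\kappa)$ for large $p$. If $G\subseteq\hat G$, every candidate was rejected, so Lemma~\ref{lem:spurious} applies.

For (b), take $s$ as in Lemma~\ref{lem:survive}. Then $d/4\le s\le d-2$ and $\Lambda(a,s)\ge\sqrt{1-\beta}\,\Lambda(a,d-2)$, so again $P\in\cM(p,d,\kappa)$. There are at most $p^2\sum_{k\le s}p^k\le2p^d$ possible calls with conditioning sets of size at most $s$. By Lemma~\ref{lem:survive} and Condition~\ref{cd:power}, with probability $1-o(1)$ none of them deletes an edge between a target and a decoy. On this event, $G\subseteq\hat G$ implies that every candidate was offered and rejected. Lemma~\ref{lem:spurious} completes the proof.
\end{proof}

\begin{remark}
Lemma~\ref{lem:spurious} also covers estimators that are not built from tests. Suppose an estimator can be run on any subset of the variables, and that a pair omitted on a subset is also omitted on $[p]$. Suppose it includes each non-edge with probability at most $\alpha$ in every \MTP\ model of degree at most $d$, however weak the edges. Running it on $d+1$ variables is then a test of level $\alpha$. Taking $s=d-1$ and $a=0$ gives $\Pr(G\subseteq\hat G)\le\alpha+o(1)$ on some model with $\kappa=(1-\epsilon)\Lambda(0,d-1)\eta$.
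\end{remark}

\paragraph{Proof of Theorem~\ref{thm:upper}:}
The inequality $\rho_{ij\mid S}\ge\kappa$ and a union bound would give $N\approx2d\log p/\kappa^2$ for large $d$, which is four times too much. The improvement comes from a tradeoff. A conditioning set can bring in new sampling noise only by raising the population partial correlation.

\begin{lemma}\label{lem:pop}
Consider an \MTP\ model. Let $r_i,r_j$ be the population residuals of $X_i,X_j$ given $X_S$, and $r_i^*,r_j^*$ those given $X_{[p]\setminus\{i,j\}}$, all scaled to unit variance. There is $c_S\in(0,1]$ such that
\[
\Cov(r_ir_j,\,r_i^*r_j^*)=c_S\big(1+(\rho^*_{ij})^2\big)
\qquad\text{and}\qquad
\frac{\rho_{ij\mid S}}{1-\rho_{ij\mid S}^2}\ge\frac1{c_S}\cdot\frac{\rho^*_{ij}}{1-(\rho^*_{ij})^2}.
\]
\end{lemma}

\begin{lemma}[False negatives]\label{lem:fn}
In the setting of Theorem~\ref{thm:upper}, with probability $1-o(1)$ uniformly over $\cM(p,d,\kappa)$, no call with $ij\in G$ and $|S|\le d$ accepts.
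\end{lemma}

\begin{lemma}[Levels]\label{lem:level}
Under Condition~\ref{cd:scale}, both tests have level $\min(1/2,p^{-a})$ for large $p$ and $|S|\le d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The level statement and (a) follow from the last two lemmas. For (b), assign to each non-edge $ij$ the neighborhood of $i$ in $G$ as a conditioning set. For WRU search with $i$ isolated, assign any singleton outside $\{i,j\}$ instead. These triples have zero partial correlation, so all of them are accepted with probability at least $1-p^{2-a}$.

On the event of Lemma~\ref{lem:fn}, no true edge is lost while the conditioning sets have size at most $d$. Each assigned set is therefore offered, unless its pair has already been deleted. Thus $\hat G=G$ after these rounds. From then on $|\adj_i(\hat G)\setminus\{j\}|\le d-1$ for every adjacent pair, so no larger set is offered.
\end{proof}

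\section{Discussion}

Total positivity makes additional conditioning sets harmless in the population, but in a sample each one is another chance to lose a true edge. Under Condition~\ref{cd:scale}, the signal requirement of \citet{WRU20} can be lowered to order $\sqrt{d\log p/N}$. No test with level bounded away from one that satisfies Condition~\ref{cd:power} takes their search further.

Some gaps remain at fixed $d$. Our exact constant concerns exhaustive search and the retention of true edges at a prescribed level. For exact recovery with the level left free, we only place the constant between $\Lambda(0,d)$ and $\Lambda(2,d)$, or between $\Lambda(0,d-2)$ and $\Lambda(2,d)$ for the adaptive searches. We do not know whether Condition~\ref{cd:power} can be dropped. Our upper bound does not reduce the running time, and the batch sign test multiplies it by $J$.

Finally, the hard models have a pervasive common factor, as \eqref{eq:cov} shows. Such factors are a main motivation for \MTP\ in finance. It would be useful to know the corresponding threshold when the whole spectrum of $\Sigma$ is bounded.

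\appendix

\section{Proof of Lemma~\ref{lem:model}}

In Appendices A--C, implied constants depend only on $a$ and $\beta$.

The function maximized in $\Lambda(a,s)$ has derivative $\sqrt a+2c-\sqrt s\,(2c^2-1)/\sqrt{1-c^2}$. This is positive on $(0,1/\sqrt2]$, and it is negative near $1$ uniformly in $s\ge1$. So $c^2\ge1/2$ and $c$ is bounded away from $1$. In particular $\sigma^2\asymp d$. Also $\theta\asymp\sqrt d\,\eta=o(d^{-1/2})$.

The matrix $\Omega$ is positive definite with nonpositive off-diagonal entries. Each leaf adds $(x_{i'}-\theta x_i)^2$ to the quadratic form, so $P$ is \MTP. Targets have degree $d$, decoys $d-1$, core nodes $4$ and relays $2$. The diagonal entries of $\Omega$ are $\sigma_t^{-2}$ at a terminal, $(1+B)/(D\sigma_t^2)$ at a relay, and of order $1/d$ at a core node. Hence $\rho^*$ is of order $1$ on core--core edges, of order $d^{-1/2}$ on terminal--relay edges, and of order $1/\sigma_t\gtrsim d^{-1/2}$ on relay--core edges. On an edge $ii'$ it equals $\theta/\sqrt{1+\theta^2}$, which is the smallest value for large $p$.

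The marginal precision form of $X_T$ is the minimum of $\cE$ over the core and relay coordinates. The layers can be minimized separately and have equal minima, so $X_T$ has the same law as in a model with $D=1$. In that model the core has precision $10BL+I/(Bn)$, and each terminal equals its core node plus independent noise of variance $(1+1/B)\sigma_t^2$. The core covariance has eigenvalue $Bn$ on $\one$, and its other eigenvalues are at most $1/B$. This proves \eqref{eq:cov}.

For fixed $d$, the norm of $\Theta$ is bounded, which bounds $\lambda_{\min}(\Sigma)$ from below. Terminals and leaves have bounded variance by \eqref{eq:cov}. If $x$ is a core or relay node of $t$, then $(f(x)-f(t))^2\le C_d\,\cE(f)$ for all $f$, so $\Var(X_x-X_t)\le C_d$. Thus all variances are bounded, and so is $\lambda_{\max}(\Sigma_S)$ for $|S|\le d+4$. \qed

\section{Proof of Lemma~\ref{lem:spurious}}

Write $\Lambda=\Lambda(a,s)$. By the definition of $\sigma$, we have $\Lambda=c\sqrt a+c^2(1+\sigma)$. Put $h=\chi+\sigma$. When $\chi=0$ we have $c^2\le1<\beta\Lambda$, so in both cases
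\begin{equation}\label{eq:h}
c\sqrt a+c^2h\ge(1-\beta)\Lambda .
\end{equation}
Terminals are pairwise non-adjacent and $\Omega_{tt}=\sigma_t^{-2}$. Hence $X_t$ is the average of its relays plus $\sigma_t\xi_t$, where the $\xi_t$ are standard normal and independent of each other, of the layers and of the $\zeta_i$. We regard $X$ as a fixed linear function of the layers, the $\xi_t$, the $\zeta_i$ and the isolated nodes. Bold symbols denote columns of $N$ observations.

We use the following tail bound twice. Let $b>0$ be fixed. Suppose that, given $\boldsymbol\zeta_i$, a variable $\log\ell$ has law $\mathcal N(\Delta^2/2,\Delta^2)$ with $0\le\Delta\le(1-\beta)\sqrt b\,\eta\|\boldsymbol\zeta_i\|$. Then, for a constant $\gamma>0$ and large $p$,
\begin{equation}\label{eq:tail}
\Pr\big(\ell>p^{(1-\beta)b}\big)\le p^{-\gamma}.
\end{equation}
Indeed, $\|\boldsymbol\zeta_i\|^2\le(1+\beta)N$ except with probability exponentially small in $N$. On that event $\Delta^2/2\le(1-\beta^2)(1-\beta)b\log p$, and the Gaussian tail bound applies.

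\subsection{A path from the true model to an \MTP\ null}

Fix a candidate $(i,i'\mid S)$. Put $W=S\cup\{i\}$ and $K=(\Sigma_W)^{-1}$. The off-diagonal entries of $K$ are nonpositive. Define $g\in\R^W$ by
\[
g=\frac{\sigma}{\Sigma_{ii}}\Sigma_We_i-he_i .
\]
Then $g_i=-\chi$, and \eqref{eq:cov} gives $0<g_v\le\sigma$ for $v\in S$. So $|g_v|\le\sigma_v$ throughout $W$.

For $\tau\ge0$, let $P^W_\tau$ be the law obtained by replacing $\xi_v$ with $\xi_v+\tau(g_v/\sigma_v)\zeta_i$ for $v\in W$. Under $P_\tau^W$, the variable $\zeta_i=X_{i'}-\theta X_i$ is still standard normal, and $X_W$ given $\zeta_i$ has law $\mathcal N(\tau g\zeta_i,\Sigma_W)$.

Put $\nu=K_{ii}-\sigma/(h\Sigma_{ii})$ and $q=g^\top Kg>0$. Direct calculation gives
\begin{equation}\label{eq:Kg}
(Kg)_i=-h\nu,\qquad (Kg)_v=-hK_{iv}\ \ (v\in S),\qquad q=h^2\nu-\frac{\sigma\chi}{\Sigma_{ii}}\le h^2\nu .
\end{equation}
By \eqref{eq:cov} and $1+\sigma^2/s=c^{-2}$,
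\[
\frac1{K_{ii}}=\Var(X_i\mid X_S)\le\Var\Big(X_i-\frac1s\sum_{v\in S}X_v\Big)\le\frac{1+1/B}{c^2}+\frac2B\le\frac{1+3/B}{c^2}.
\]
Since $\Sigma_{ii}\ge B$ and $c^2\ge1/2$, it follows that
\begin{equation}\label{eq:nu}
\nu\ge c^2(1-3/B)-1/B\ge(1-\beta)c^2 .
\end{equation}

Under $P_\tau^W$, the precision form of $(X_W,X_{i'})$ is
\[
x^\top Kx-2\tau z\,g^\top Kx+(1+\tau^2q)z^2,\qquad z=x_{i'}-\theta x_i .
\]
By \eqref{eq:Kg}, its off-diagonal entries, for distinct $v,w\in S$, are
\begin{align*}
(v,w)&:\ K_{vw}, & (i,v)&:\ (1-\tau\theta h)K_{iv},\\
(i',v)&:\ \tau hK_{iv}, & (i,i')&:\ \tau h\nu-\theta(1+\tau^2q).
\end{align*}
The last entry is negative at $\tau=0$. At $\tau=(1+\beta)\theta/(h\nu)$ we have $\tau^2q=O(\theta^2)$, so the entry is positive for large $p$. It therefore vanishes at some $\tau_0\le(1+\beta)\theta/(h\nu)$. Since $\tau_0\theta h=O(\theta^2)$, the other entries are nonpositive at $\tau_0$. Thus under $P^W_{\tau_0}$ the vector $(X_W,X_{i'})$ is \MTP\ with $\rho_{ii'\mid S}=0$, and the candidate is rejected with probability at most $\alpha$.

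\subsection{Stopping short of the null}

Let $\tau_1=\min\{\tau_0,(1-\beta)\eta\}$, and let $Q_W$ be the law of $N$ observations from $P^W_{\tau_1}$. By \eqref{eq:h} and \eqref{eq:nu},
\[
(1+\beta)\theta\le(1-\beta)^3\Lambda\eta\le(1-\beta)\big(\sqrt{a\nu}+h\nu\big)\eta .
\]
If $\tau_0>\tau_1$, we obtain
\begin{equation}\label{eq:gap}
(\tau_0-\tau_1)\sqrt q\le\frac{(1+\beta)\theta}{\sqrt\nu}-(1-\beta)\eta h\sqrt\nu\le(1-\beta)\sqrt a\,\eta .
\end{equation}
The outer inequality is trivial if $\tau_0=\tau_1$. For $a=0$ it forces $\tau_1=\tau_0$.

For $a>0$, let $\ell$ be the likelihood ratio of $P^W_{\tau_1}$ to $P^W_{\tau_0}$ on the columns $W\cup\{i'\}$, which are all that the test sees. Under $Q_W$ and given $\boldsymbol\zeta_i$, the variable $\log\ell$ has law $\mathcal N(\Delta^2/2,\Delta^2)$ with $\Delta=(\tau_0-\tau_1)\sqrt q\,\|\boldsymbol\zeta_i\|$. By \eqref{eq:gap} and \eqref{eq:tail}, the rejection probability under $Q_W$ is at most $\alpha p^{(1-\beta)a}+p^{-\gamma}=o(1)$. In both cases, uniformly over candidates,
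\begin{equation}\label{eq:reject}
Q_W\big((i,i'\mid S)\text{ is rejected}\big)\le\alpha+o(1).
\end{equation}

\subsection{Modifying a random candidate cannot be detected}

Let $\bar Q$ be the average of the $Q_W$ over all candidates. The density of $Q_W$ with respect to $P^{\otimes N}$ is $\prod_{v\in W}\ell_{W,v}$, where
\[
\ell_{W,v}=\exp\Big(u\langle\boldsymbol\zeta_i,\boldsymbol\xi_v\rangle-\tfrac12u^2\|\boldsymbol\zeta_i\|^2\Big),
\qquad u=\frac{\tau_1g_v}{\sigma_v},\qquad |u|\le(1-\beta)\eta .
\]
Let $Y$ be the density of $\bar Q$. Define $\tilde Y\le Y$ by replacing each $\ell_{W,v}$ with $\ell_{W,v}\one\{\ell_{W,v}\le p^{1-\beta}\}$. Expectations below are under $P^{\otimes N}$. Applying \eqref{eq:tail} under each $Q_W$ with $b=1$, and using $s=p^{o(1)}$, we get
\[
\E\tilde Y\ge1-(s+1)p^{-\gamma}\to1 .
\]

For the second moment, take two candidates and condition on all the $\boldsymbol\zeta_i$. The columns $\boldsymbol\xi_v$ remain independent. A node that lies in only one candidate contributes a factor with conditional mean at most $1$. A node that lies in both contributes a product of two truncated factors, with conditional mean at most $p^{1-\beta}$. When $\chi=0$, the factor of the unique target is identically $1$. Two independent uniform candidates agree in each pool of size $m$ with probability $1/m$, independently across pools. Therefore
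\[
\E\tilde Y^2\le\big(1+p^{1-\beta}/m\big)^{s+1}\to1 .
\]
It follows that $\E|\tilde Y-1|\to0$. Also $\E|Y-\tilde Y|=1-\E\tilde Y\to0$. So $\bar Q$ and $P^{\otimes N}$ are at total variation distance $o(1)$, and this persists after adjoining the auxiliary randomness.

By \eqref{eq:reject}, the event that all candidates are rejected has probability at most $\alpha+o(1)$ under every $Q_W$. The same then holds under $\bar Q$, and hence under $P^{\otimes N}$. \qed

\section{Proof of Lemma~\ref{lem:survive}}

Let $U=V\setminus S$. The conditional precision matrix $\Omega'$ of $X_U$ given $X_S$ is $\Omega_{UU}$, with $\theta^2$ added on the diagonal at each target whose leaf is in $S$. Identify vectors on $U$ with functions on $V$ that vanish on $S$, so that $\cE(f)\le f^\top\Omega'f$. Put $\bar f=n^{-1}\sum_{t\in T}f(t)$.

\medskip\noindent\textbf{Claim.}
\emph{For all constants $A,b_0>0$ there is $b_1>0$ such that the following holds for large $p$. If $\Omega'f\ge0$ entrywise, $\cE(f)\le A$ and $\bar f\ge b_0$, then $f(t)\ge b_1$ for every $t\in T\setminus S$.}

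\medskip
Such an $f$ is nonnegative, because $(\Omega')^{-1}$ is entrywise nonnegative. At least $D-s\ge\beta d/2$ layers avoid $S$. Since $\sum_k\cE_k(f)\le AD$, at least $\beta d/4$ of these layers have $\cE_k(f)\le4A/\beta$. Fix one of them.

The last sum in $\cE_k$ gives $\sum_t(f(t)-f_k(t))^2=O(d)$. So the mean $\bar f_k$ of $f_k$ is within $O(\sqrt{d/n})=o(1)$ of $\bar f$. The spectral gap of $L$ gives $\sum_t(f_k(t)-\bar f_k)^2=O(1)$. Hence at most a constant number $C_0$ of core nodes in the layer have $f_k<b_0/2$. The core is connected, so each of its nodes is within distance $C_0$ of one with $f_k\ge b_0/2$.

From $\Omega'f\ge0$ and $f\ge0$ we get $f(x)\ge(|\Omega'_{xy}|/\Omega'_{xx})f(y)$ for adjacent $x,y\in U$. This ratio is bounded below when $x$ and $y$ are core nodes. It equals $B/(1+B)$ when $x$ is a relay and $y$ is its core node. Thus $f_k'\ge b_2$ throughout the layer, for a constant $b_2>0$. Finally, $(\Omega'f)_t\ge0$ gives
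\[
f(t)\ge\frac1{(1+\theta^2)D}\sum_kf_k'(t)\ge\frac{\beta b_2}8,
\]
which proves the claim.

\medskip
We apply the claim twice. Let $u=\one_{T\setminus S}/n$ and $F=(\Omega')^{-1}u$. By \eqref{eq:cov},
\[
\cE(F)\le F^\top\Omega'F=\bar F=\Var(u^\top X_U\mid X_S)\le\Var(u^\top X_U)=O(1).
\]
By Cauchy--Schwarz, $\bar F\ge(u^\top\one_U)^2/(\one_U^\top\Omega'\one_U)$. The numerator tends to $1$, and
\[
\one_U^\top\Omega'\one_U\le\frac1B+\sum_{x\in S\cap V}\Omega_{xx}+s\theta^2=O(1).
\]
For the last step, note that $\Omega_{xx}=O(1/d)$ except at targets, where it is $1$. Moreover, either there is only one target, or $\Lambda(a,s)\le1/\beta$ and hence $d=O(1)$. The claim now gives $F(i)\gtrsim1$.

Next let $f=(\Omega')^{-1}e_i$, so that $f(x)=\Cov(X_x,X_i\mid X_S)$. Then $\bar f=F(i)\gtrsim1$ and $\cE(f)\le f(i)\le\Sigma_{ii}=O(1)$. The claim gives $f(v)\gtrsim1$. Since $\Sigma_{vv}=O(d)$, we conclude that $\rho_{iv\mid S}\ge f(v)/\sqrt{\Sigma_{ii}\Sigma_{vv}}\gtrsim d^{-1/2}$. \qed

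\section{Proofs of Lemmas~\ref{lem:pop}--\ref{lem:level}}

\subsection{Proof of Lemma~\ref{lem:pop}}

For $l\in\{i,j\}$, let $s_l$ and $s_l^*\le s_l$ be the standard deviations of the two residuals of $X_l$ before scaling. Put $c_S=s_i^*s_j^*/(s_is_j)$. The difference $s_lr_l-s_l^*r_l^*$ is a function of $X_{[p]\setminus\{i,j\}}$, so it is independent of $(r_i^*,r_j^*)$. Hence $\Cov(r_l,r_{l'}^*)=(s_l^*/s_l)\Cov(r_l^*,r_{l'}^*)$ for $l,l'\in\{i,j\}$. The Gaussian fourth moment formula gives the first assertion.

Let $A=\{i,j\}$ and $C=[p]\setminus(A\cup S)$. The conditional precision of $X_A$ given $X_S$ is $\Theta_{AA}-\Theta_{AC}\Theta_{CC}^{-1}\Theta_{CA}$, and the subtracted matrix is entrywise nonnegative. Comparing its off-diagonal entry with that of $\Theta_{AA}$ gives
\[
\frac{\rho_{ij\mid S}}{(1-\rho_{ij\mid S}^2)s_is_j}\ge\frac{\rho^*_{ij}}{(1-(\rho^*_{ij})^2)s_i^*s_j^*},
\]
which is the second assertion. \qed

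\subsection{Proof of Lemma~\ref{lem:fn}}

Write $\Lambda=\Lambda(a,d)\asymp\sqrt d$. Then $\Lambda\eta\to0$ and $d\eta^2=o(\Lambda\eta)$. All error terms below are uniform over models and triples.

Let $Q=z^\top Az$ with $z$ standard normal and $A$ symmetric. Diagonalizing $A$ and using $\log\E e^{u(z_1^2-1)}\le u^2/(1-2|u|)$ for $|u|<1/2$ gives the Bernstein inequality
\[
\Pr\big(Q<\E Q-\sqrt{2x\Var Q}-2\|A\|x\big)\le e^{-x};
\]
see \citet[Section~2.4]{BLM13}. Our quadratic forms have $\|A\|=O(1/N)$. So for $b=O(d)$, with probability at least $1-p^{-b}$,
\begin{equation}\label{eq:bern}
Q\ge\E Q-\sqrt{bN\Var Q}\;\eta-o(\Lambda\eta).
\end{equation}

\paragraph{Reduction to population residuals:}
For a triple with $ij\in G$, let $Z$ and $Z^*$ be the sample means of $r_ir_j$ and $r_i^*r_j^*$. Let $Z_I$ be the mean of $r_ir_j$ over a batch $I$. Over all possible calls with $ij\in G$ and $|S|\le d$, there are at most $p^{d+1+a/\delta+o(1)}$ batches. We condition on them.

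On a batch, the least squares residuals of $X_i$ and $X_j$ on $X_S$ are positive multiples of those of $r_i$ and $r_j$. The columns of $r_i$ and $r_j$ are independent of the columns in $S$. Their projections onto the span of the latter therefore have $\chi^2_{|S|}$ squared norms. By a union bound, with probability $1-o(1)$ all these squared norms are $O(d\log p)$, and all batch means of $r_i^2$ and $r_j^2$ are $1+o(1)$. The empirical partial correlation on $I$ is then
\begin{equation}\label{eq:reduce}
(1+o(1))\big(Z_I+o(\Lambda\eta)\big).
\end{equation}
The same holds on the full sample with $Z$ in place of $Z_I$.

Put $\omega=\sqrt{\Lambda\eta}$. If $\rho_{ij\mid S}\ge\omega$, then \eqref{eq:bern} and a union bound show that $Z$ and all $Z_I$ are at least $\omega-O(\Lambda\eta)$. Since $\omega\gg\Lambda\eta$, both tests reject. From now on let $\rho_{ij\mid S}<\omega$. Lemma~\ref{lem:pop} gives
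\begin{equation}\label{eq:signal}
\rho^*_{ij}<\omega,\qquad \rho_{ij\mid S}\ge(1-\omega^2)\kappa/c_S .
\end{equation}

\paragraph{The full sample:}
Let $b_0=1+\log(d\log p)/\log p=1+o(1)$. The statistic $Z^*$ does not depend on $S$, and there are at most $pd$ edges. By \eqref{eq:bern} with $b=b_0$, with probability $1-o(1)$ all edges with $\rho^*_{ij}<\omega$ satisfy
\[
Z^*\ge\rho^*_{ij}-\eta-o(\Lambda\eta).
\]
For each triple define
\[
\bar c=\max\{c_S,(d+1)^{-1/2}\},\qquad \mu=\bar c-\sqrt{(1-\bar c^2)/d}\in[0,1].
\]
If $\bar c>c_S$ then $\mu=0$, so $\mu c_S=\mu\bar c$ in all cases. Lemma~\ref{lem:pop} gives
\[
N\Var(Z-\mu Z^*)=1-2\mu\bar c+\mu^2+O(\omega^2)=\frac{d+1}{d}(1-\bar c^2)+o(1).
\]
Apply \eqref{eq:bern} to $Z-\mu Z^*$ with $b=d+b_0$, and take a union bound over the at most $dp^{d+1}$ triples. Adding $\mu$ times the bound for $Z^*$, we get with probability $1-o(1)$
\begin{align*}
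Z&\ge\rho_{ij\mid S}-\Big(\mu+(d+1)\sqrt{(1-\bar c^2)/d}\Big)\eta-o(\Lambda\eta)\\
&=\rho_{ij\mid S}-\Big(\bar c+\sqrt{d(1-\bar c^2)}\Big)\eta-o(\Lambda\eta).
\end{align*}
By the definition of $\Lambda$, the last bracket is at most $\Lambda/\bar c-\sqrt a$. By \eqref{eq:signal}, $\rho_{ij\mid S}\ge(1+\epsilon-o(1))\Lambda\eta/\bar c$. Since $\bar c\le1$,
\begin{equation}\label{eq:Z}
Z\ge\big(\sqrt a+(\epsilon-o(1))\Lambda\big)\eta .
\end{equation}
The cutoff of the threshold test is $(1+o(1))\sqrt a\,\eta$, so by \eqref{eq:reduce} that test rejects.

\paragraph{The batches:}
The difference $Z_I-Z$ has mean zero and variance $(1+\rho_{ij\mid S}^2)(1/M-1/N)$. Apply \eqref{eq:bern} with $b=d+2+a/\delta$. With probability $1-o(1)$, all batches of the remaining triples satisfy
\[
Z_I\ge Z-\sqrt{\frac{a+\delta(d+2)}{1-\delta}}\;\eta-o(\Lambda\eta).
\]
We have $\sqrt a\le\Lambda$ and $\sqrt{d+2}\le2\Lambda$. For $\delta\le1/2$ we also have $(1-\delta)^{-1/2}\le\min(1+\delta,\sqrt2)$. The square root is therefore at most $\sqrt a+(\delta+2\sqrt{2\delta})\Lambda\le\sqrt a+4\sqrt\delta\,\Lambda$. Together with \eqref{eq:Z}, this gives $Z_I\ge(\epsilon-4\sqrt\delta-o(1))\Lambda\eta$. By \eqref{eq:reduce}, every sign is positive. \qed

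\subsection{Proof of Lemma~\ref{lem:level}}

Suppose $\rho_{ij\mid S}=0$. The columns $\mathbf r_i,\mathbf r_j\in\R^N$ are then independent standard normal vectors, independent of the columns in $S$. So $\hat\rho_{ij\mid S}$ is distributed as one coordinate of a uniform unit vector in $\R^{N-|S|}$. It exceeds $x\ge0$ with probability at most $\min(1/2,e^{-(N-|S|)x^2/2})$ \citep[Lemma~2.2]{Ball97}. This settles the threshold test. By symmetry, the batch sign test with $a=0$, which uses one batch, has level $1/2$.

Now let $a>0$. For a batch $I$, let $u_I\in\R^N$ be the least squares residual of $\mathbf r_i$ on $X_S$ within $I$, extended by zero. The sign on $I$ is that of $\langle u_I,\mathbf r_j\rangle$. Fix $\psi$ with $1-\delta<\psi<1/(1+\delta)$.

Hypergeometric and $\chi^2$ tail bounds show that $\|u_I\|^2/N$ is within any fixed tolerance of $1-\delta$, except with probability exponentially small in $N$. Likewise $\langle u_I,u_{I'}\rangle/N$ is close to $(1-\delta)^2$ for two independently drawn batches. Here we use that the projections removed have $\chi^2_{|S|}$ squared norms, with $|S|=o(N)$. Since $\log p=o(N)$, outside an event of probability $o(p^{-a})$ all $\binom J2$ pairwise cosines are at most $\psi$.

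Condition on everything except $\mathbf r_j$. By Slepian's inequality \citep{Sle62}, the probability that all $J$ inner products are nonnegative is at most
\[
\Pr\big(\sqrt\psi\,z_0+\sqrt{1-\psi}\,z_k\ge0\text{ for all }1\le k\le J\big),
\]
with $z_0,\dots,z_J$ independent standard normal. Let $\bar\Phi$ be the standard normal upper tail, and split according to whether $z_0\ge x=\sqrt{2a\log p}$. The probability is at most
\[
\bar\Phi(x)+\exp\Big(-J\,\bar\Phi\big(x\sqrt{\psi/(1-\psi)}\big)\Big).
\]
The first term is $o(p^{-a})$. In the second, $J\bar\Phi(x\sqrt{\psi/(1-\psi)})\ge p^{a/\delta-a\psi/(1-\psi)-o(1)}$. This is a positive power of $p$, because $\psi/(1-\psi)<1/\delta$. The rejection probability is therefore $o(p^{-a})$. \qed

\begin{thebibliography}{99}\small

\bibitem[Anandkumar et al.(2012)]{ATHW12}
A.~Anandkumar, V.~Y.~F. Tan, F.~Huang and A.~S. Willsky. High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. \emph{JMLR}, 13, 2012.

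\bibitem[Ball(1997)]{Ball97}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[Boucheron et al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Butucea and Ingster(2013)]{BI13}
C.~Butucea and Y.~I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli}, 19, 2013.

\bibitem[Fan et al.(2018)]{FSZ18}
J.~Fan, Q.-M. Shao and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. \emph{Annals of Statistics}, 46, 2018.

\bibitem[Franquesa Mon\'es et al.(2026)]{FZU26}
M.~Franquesa Mon\'es, J.~Zhang and C.~Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

\bibitem[Friedman(2008)]{Fri08}
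J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the AMS}, 195, 2008.

\bibitem[Gao et al.(2025)]{GWA25}
M.~Gao, Y.~Wang and B.~Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.

\bibitem[Hartigan(1969)]{Har69}
J.~A. Hartigan. Using subsample values as typical values. \emph{JASA}, 64, 1969.

\bibitem[Kalisch and B\"uhlmann(2007)]{KB07}
M.~Kalisch and P.~B\"uhlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{JMLR}, 8, 2007.

\bibitem[Karlin and Rinott(1983)]{KR83}
S.~Karlin and Y.~Rinott. M-matrices as covariance matrices of multinormal distributions. \emph{Linear Algebra and its Applications}, 52/53, 1983.

\bibitem[Kelner et al.(2020)]{KKMM20}
J.~Kelner, F.~Koehler, R.~Meka and A.~Moitra. Learning some popular Gaussian graphical models without condition number bounds. \emph{NeurIPS}, 2020. arXiv:1905.01282.

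\bibitem[Korhonen et al.(2024)]{KFP24}
T.~Korhonen, F.~V. Fomin and P.~Parviainen. Structural perspective on constraint-based learning of Markov networks. arXiv:2403.08562, 2024.

\bibitem[Misra et al.(2020)]{MVL20}
S.~Misra, M.~Vuffray and A.~Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. \emph{COLT}, 2020. arXiv:1703.04886.

\bibitem[Slepian(1962)]{Sle62}
D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41, 1962.

\bibitem[Spirtes et al.(2000)]{SGS00}
P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2nd edition, 2000.

\bibitem[Uhler et al.(2013)]{URBY13}
C.~Uhler, G.~Raskutti, P.~B\"uhlmann and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 41, 2013.

\bibitem[Wang et al.(2010)]{WWR10}
W.~Wang, M.~J. Wainwright and K.~Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{ISIT}, 2010.

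\bibitem[Wang et al.(2020)]{WRU20}
Y.~Wang, U.~Roy and C.~Uhler. Learning high-dimensional Gaussian graphical models under total positivity without adjustment of tuning parameters. \emph{AISTATS}, 2020. arXiv:1906.05159.

\bibitem[Wang et al.(2024)]{WGTAB24}
Y.~Wang, M.~Gao, W.~M. Tai, B.~Aragam and A.~Bhattacharyya. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380, 2024.

\end{thebibliography}

\end{document}
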